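# Confirming a Treatment-Dependent Copula from Binary and Ordinal Outcomes: Sharp Sample Sizes in the Nonparanormal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparanormal models for randomized trials call covariates predictive when the copula linking them to the outcome differs between the arms. This definition does not depend on the outcome scale, but the accompanying test assumes a Gaussian copula. With a binary or ordinal outcome, the two arms reveal their copulas at different latent cutpoints, and the Gaussian assumption fills the gap between them.

We determine how many patients are needed to reject every common copula, Gaussian or not, when a balanced two-arm trial follows the nonparanormal model with continuous covariates. Let $\theta$ be the size of the predictive effect and $\Delta$ the smallest distance between cutpoints of different arms. For small $\theta$, and closest cutpoints in a bounded range, the required sample size is $\theta^{-2}\exp\{\Delta^2/(2\theta^2)+O(1+\Delta/\theta)\}$. This holds uniformly in the number of categories and is attained by a single test. For fixed margins with $\Delta>0$, the leading exponent is unchanged if the margins are known and only nearly Gaussian copulas must be excluded. If the closest pair of cutpoints is also unique, as for binary outcomes, we obtain the asymptotic sample size with its constant.

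We apply the result to the design of outcome scales with thresholds in a bounded interval. To keep the parametric sample size $N\asymp\theta^{-2}$ over a bounded range of marginal effects, order $N^{1/4}$ categories are necessary and sufficient. An equally spaced scale needs order $N^{1/2}$.

*Keywords:* predictive covariate, Gaussian copula, ordinal outcome, qualitative interaction, sample size, randomized trial.

## 1. Introduction

After estimating a marginal treatment effect, trialists often ask whether the effect varies with baseline characteristics. The answer usually depends on the scale of the analysis, because an interaction on one scale may vanish on another (Loftus 1978; Ding, Feller and Miratrix 2016).

Wüthrich and Hothorn (2026) give a definition that avoids this dependence. Their model, NAMI-HTE, extends the nonparanormal adjusted marginal inference of Dandl and Hothorn (2026). The marginal effect $\tau$ acts on the outcome distribution, and predictive effects $\gamma$ act on the copula of outcome and covariates. They propose confirmatory Wald tests of $\gamma=0$ for continuous and discrete outcomes alike. In their simulations, the power of these tests is essentially unaffected by $\tau$. A randomization test has since been developed for the hypothesis of no treatment effect (Wüthrich, Baillie and Dandl 2026), but it does not address $\gamma$.

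Rejecting $\gamma=0$ shows that no common *Gaussian* copula fits both arms. How many patients does it take to show that *no* common copula does?

Two lines of work bear on this question. The first tests equality of copulas (Rémillard and Scaillet 2009; Seo 2018; Baringhaus and Grübel 2026) or the related hypothesis of rank similarity (Dong and Shen 2018; Frandsen and Lefgren 2018). These methods were developed for continuous outcomes, where the copula is unique.

The second line concerns what cannot be learned. A discrete margin determines the copula only on a grid (Genest and Nešlehová 2007). Interactions without a crossing can often be transformed away (Loftus 1978), and misspecified outcome models produce spurious interactions (Domingue et al. 2022). Tests for crossing interactions go back at least to Gail and Simon (1985). These facts do not settle the question. As we show, every NAMI-HTE distribution with continuous covariates and $\gamma\ne0$ is incompatible with a common copula. The incompatibility lies in the tails, as in problems of irregular identification (Khan and Tamer 2010), so the question is quantitative.

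This work gives (i) a finite-sample lower bound on the number of patients, (ii) one test that matches it in the exponent for any number of categories, (iii) the exact asymptotic sample size when the closest cutpoints are unique and distinct, and (iv) the order of the number of categories needed to avoid an exponential cost. To our knowledge, these are the first sample size bounds for this problem.

We begin with an example, then state the results and apply them to the design of outcome scales. Proofs are in Appendix A.

## 2. Motivating example

Consider one covariate with normal score $z$ and a binary outcome. Take the probit link, $\tau=0.5$, and non-response rates $\Phi(0.25)\approx60\%$ under control and $\Phi(-0.25)\approx40\%$ under treatment. Let the prognostic and predictive parameters be $\lambda=-1$ and $\gamma=0.25$, similar in size to the estimates for baseline headache score in Wüthrich and Hothorn (2026). The conditional probabilities of non-response are approximately

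$$\Phi(0.354-z)\quad\text{under control},\qquad \Phi(-0.313-0.75z)\quad\text{under treatment}.$$

The Wald test compares the two slopes. By the usual normal approximation, it needs roughly 800 patients per arm for 80% power at the 5% level.

Any two curves that do not cross can, however, be generated by one copula. These curves cross only at $z\approx2.66$. About 0.4% of patients lie beyond that point, and at most about 1% of those fail to respond. Evidence against a common copula has to come from these few non-responders.

Theorem 1 below shows that every valid test needs more than 66,000 patients per arm. The asymptotic formula of Theorem 3, evaluated at these values, gives about $10^7$.

## 3. Methods

### 3.1 The nonparanormal model for discrete outcomes

Each arm $w\in\{0,1\}$ contains $N$ independent patients. We observe covariates $X=(X_1,\dots,X_{J-1})$, with the same distribution in both arms, and an outcome $Y\in\{y_1<\dots<y_K\}$. Write $\Phi$, $\phi$ and $z_q$ for the standard normal distribution function, density and $q$-quantile.

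The marginal model is $\Pr(Y\le y_k\mid W=w)=G(\vartheta_k-\tau w)$, where $\vartheta_1<\dots<\vartheta_{K-1}$ and $G$ has a positive continuous density on $\mathbb R$. The *latent cutpoints* of arm $w$ are

$$c_{wk}=\Phi^{-1}\{G(\vartheta_k-\tau w)\},\qquad k=1,\dots,K-1.$$

The covariates are continuous, with $Z=(h_j(X_j))_{j<J}\sim\mathcal N(0,\Sigma_X)$. Here each $h_j$ is strictly increasing and $\Sigma_X$ is a positive definite correlation matrix. The conditional model of NAMI-HTE is

$$\Pr(Y\le y_k\mid Z=z,W=w)=\Phi(s_wc_{wk}-a_w^\top z),\qquad s_w=(1+a_w^\top\Sigma_Xa_w)^{1/2}.\tag{1}$$

In the notation of Wüthrich and Hothorn (2026), $a_{wj}=-\omega_{jj}(\lambda_{Jj}+w\gamma_j)$ and $s_w=\omega^{(w)}_{JJ}$. Let $P=(P_0,P_1)$ denote the two laws of $(X,Y)$, and $P^N$ the law of the whole trial.

Equivalently, take $\varepsilon\sim\mathcal N(0,1)$ independent of $X$ and put

$$V_w=(a_w^\top Z+\varepsilon)/s_w\sim\mathcal N(0,1).$$

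Then $P_w$ is the law of $(X,g_w(V_w))$, where $g_w$ is the step function defined by $g_w(v)\le y_k\iff v\le c_{wk}$.

Two quantities and their ratio govern the results:

$$\theta=\operatorname{SD}(V_1-V_0),\qquad \Delta=\min_{k,l}|c_{1l}-c_{0k}|,\qquad r=\Delta/\theta.\tag{2}$$

The number $\theta$ measures the predictive effect and vanishes exactly when $\gamma=0$. With the probit link, it is the standard deviation of the individual latent effects $\tau+V_1-V_0$ when patients keep their conditional ranks. With one covariate, $\theta\sim|\gamma|/(1+\lambda^2)$ as $\gamma\to0$. The gap $\Delta$ depends only on the outcome margins.

### 3.2 The hypothesis of a common copula

Let $\mathcal H$ be the set of pairs $Q=(Q_0,Q_1)$ for which there are a random pair $(X,V)$, with $V$ real, and nondecreasing maps $g_0^Q,g_1^Q$ such that $(X,g_w^Q(V))\sim Q_w$. By Sklar's theorem, these are the pairs with a common covariate distribution that admit a common copula. Nothing is assumed Gaussian.

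**Lemma 1.** *A common copula means no crossing.*

*A pair $Q$ with a common covariate distribution belongs to $\mathcal H$ if and only if, for all $k,l<K$,*

$$Q_1(Y\le y_l\mid X)-Q_0(Y\le y_k\mid X)$$

*is almost surely nonnegative or almost surely nonpositive. In particular, a pair $P$ from model (1) belongs to $\mathcal H$ if and only if $\gamma=0$.*

The first statement is a version of the familiar equivalence between monotonicity and latent threshold models (Vytlacil 2002).

Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<1/2<\beta<1$. Call a test *valid* if its rejection probability is at most $\alpha$ throughout $\mathcal H$. For $P$ with $\theta>0$, let $N^*(P)$ be the smallest $N$ at which some valid test has power at least $\beta$ at $P$. The test may be chosen with knowledge of $P$.

### 3.3 Required sample size

#### Lower bounds

Write $\|\cdot\|$ for total variation distance, the largest difference in the probability of an event, and put $\bar s=\max(s_0,s_1)$.

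**Theorem 1.** *Distance from a common copula.*

*Let $P$ follow model (1) with $\theta>0$.*

*(a) There is $Q\in\mathcal H$ with $\|P^N-Q^N\|\le\bar s\,\theta\sqrt{N\Phi(-r)}$ for every $N$. Consequently,*

$$N^*(P)\ge\frac{(\beta-\alpha)^2}{\bar s^{\,2}\,\theta^2\,\Phi(-r)}.\tag{3}$$

*(b) There is $Q\in\mathcal H$ with $\|P^N-Q^N\|\le4NK\,\Phi(-r)$ for every $N$ that has the same covariate distribution and outcome margins as $P$. Its common copula can be chosen within total variation distance $2K\theta$ of the Gaussian copula of the control arm.*

In part (b), $Q$ satisfies the marginal model with the same $\tau$ as $P$. Suppose the margins are fixed, $\Delta>0$, and $N$ grows at most polynomially in $1/\theta$. Then every test, including the Wald test, rejects at $Q$ with the same probability as at $P$, up to $o(1)$ as $\theta\to0$.

#### A matching test

Lemma 1 suggests searching for two covariate regions in which the arms are ordered differently. We use a multiscale scan over boxes, in the spirit of Walther (2010). A box is a product of intervals.

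Let $\hat P_w$ be the empirical distribution in arm $w$. For a covariate box $A$, indices $k,l<K$ and $\nu\in\{2^{-2},2^{-3},\dots\}$, form the two statistics

$$\log\frac{\hat P_1(X\in A,\,Y\le y_l)+\nu}{\hat P_0(X\in A,\,Y\le y_k)+\nu},\qquad
\log\frac{\hat P_0(X\in A,\,Y>y_k)+\nu}{\hat P_1(X\in A,\,Y>y_l)+\nu}.\tag{4}$$

Put $b(\nu)=C_1\sqrt{\log(1/\nu)/(N\nu)}$, where the constant $C_1=C_1(J,\alpha,\beta)$ is fixed in Appendix A.4. Only values of $\nu$ with $b(\nu)\le1$ are used.

A statistic is *significantly positive* if it exceeds $2b(\nu)$, and *significantly negative* if it is below $-2b(\nu)$. The *scan test* rejects if some pair $(k,l)$ has both a significantly positive and a significantly negative statistic, for possibly different $A$ and $\nu$. It uses no model parameters.

**Theorem 2.** *Sample size for any number of categories.*

*Let $P$ follow model (1) with $0<\theta\le1/(2s_0)$. Suppose the minimum defining $\Delta$ is attained at two cutpoints in $[-M,M]$. There is a constant $C$, depending only on $\Sigma_X,a_0,M,\alpha,\beta$, such that*

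$$\theta^{-2}\exp\Big\{\frac{r^2}{2}-C\Big\}\le N^*(P)\le\theta^{-2}\exp\Big\{\frac{r^2}{2}+C(1+r)\Big\}.\tag{5}$$

*The scan test is valid for every $N$, and has power at least $\beta$ whenever $N$ is at least the right-hand side.*

Under these conditions, the parametric order $\theta^{-2}$ is attainable if and only if $\Delta=O(\theta)$. For fixed margins with $\Delta>0$, we obtain $\log N^*\sim\Delta^2/(2\theta^2)$ as $\theta\to0$. By Theorem 1(b), this last relation also holds if validity is required only for the true margins and for copulas within $2K\theta$ of the Gaussian one.

#### The exact asymptotic sample size

Put $\delta=a_1-a_0$, and define

$$\Psi=\operatorname{Cov}(Z\mid V_0)=(\Sigma_X^{-1}+a_0a_0^\top)^{-1},\qquad
\kappa=\frac{a_0^\top\Psi\delta}{(\delta^\top\Psi\delta)^{1/2}},\qquad
\ell(u)=\frac{\phi(u)}{\Phi(u)\Phi(-u)}.$$

Since $\Psi a_0=\Sigma_Xa_0/s_0^2$, we have $\kappa=0$ exactly when the prognostic index $a_0^\top Z$ and the predictive index $\delta^\top Z$ are uncorrelated. Let $R^2=a_0^\top\Psi a_0=1-s_0^{-2}$ be the coefficient of determination under control.

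**Theorem 3.** *Sample size with its constant.*

*Fix $\Sigma_X$, $a_0$ and the margins. Suppose $\Delta>0$ is attained by exactly one pair $(c,c')=(c_{0k},c_{1l})$, and put $\bar c=(c+c')/2$. As $\gamma\to0$ along a fixed ray,*

$$N^*(P)\sim\frac{(z_{1-\alpha}+z_\beta)^2\,r^3}{s_0\,\theta^2\,\phi(\bar c)\,\phi(r)\,\bar\ell},\qquad
\bar\ell=\begin{cases}|\kappa|\,r,&\kappa\ne0,\\[2pt] \int\ell(c/s_0+R\zeta)\,\phi(\zeta)\,d\zeta,&\kappa=0.\end{cases}\tag{6}$$

### 3.4 Specific outcome types

**Binary outcomes.** There is only one pair of cutpoints, and $\Delta$ is the absolute marginal effect on the probit scale. With one covariate, $\lambda\ne0$ and $\tau\ne0$, formula (6) becomes

$$N^*\sim\frac{(z_{1-\alpha}+z_\beta)^2\,\Delta^2}{|\lambda|\,\theta^4\,\phi(\bar c)\,\phi(\Delta/\theta)}.$$

At $\tau=0$, Theorem 2 gives $N^*\asymp\theta^{-2}$ instead. A marginal effect therefore makes a small predictive effect exponentially harder to confirm.

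**Ordinal outcomes.** The gap $\Delta$ vanishes exactly when $\tau$ equals a difference $\vartheta_l-\vartheta_k$. As $\tau$ varies, the sample size has parametric order at these values and is exponentially large in $\theta^{-2}$ between them.

**Continuous outcomes.** Let $y_k$ and $y_l$ in (4) range over the real line. The proof of the upper bound applies without change to the two arm-specific medians, whose latent cutpoints are both zero. Order $\theta^{-2}$ patients then suffice for every $\tau$.

## 4. Application to the design of outcome scales

Suppose a continuous measurement with distribution function $G(h(y)-\tau w)$ is recorded in $K$ categories. The thresholds $t=(t_1<\dots<t_{K-1})$ are chosen before the trial, so that $\vartheta_k=h(t_k)$.

Neither $h$ nor $\tau$ is known. We assume only that, for a given $L\ge1$,

$$|\tau|\le L,\qquad |h(0)|\le L,\qquad 1/L\le h'\le L.\tag{7}$$

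The thresholds lie in $[-B,B]$, where $B=2L^2$. Fix $G$, $\Sigma_X$ and $a_0$. Let $N^*(\theta,t)$ be the smallest $N$ at which one valid test has power at least $\beta$ at every $P$ from model (1) that satisfies (7) and has predictive effect $\theta$.

**Theorem 4.** *Optimal and equally spaced scales.*

*There is a constant $C$, depending only on $G,\Sigma_X,a_0,L,\alpha,\beta$, such that for all $K\ge2$ and $0<\theta\le1/(2s_0)$,*

$$\frac1{C\theta^2}\exp\Big\{\frac1{CK^4\theta^2}\Big\}\le\inf_tN^*(\theta,t)\le\frac C{\theta^2}\exp\Big\{\frac C{K^4\theta^2}\Big\}.$$

*For the equally spaced scale $t_k=-B+2Bk/K$, the same bounds hold for $N^*(\theta,t)$ with $K^2$ in place of $K^4$.*

Thus $N\asymp\theta^{-2}$ is attainable exactly when $K$ is at least of order $\theta^{-1/2}\asymp N^{1/4}$. With equal spacing, $K$ must be at least of order $N^{1/2}$.

The saving arises because one nearly aligned pair of cutpoints is enough. A scale can have order $K^2$ distinct threshold differences, whereas equal spacing gives only order $K$. The upper bound combines a coarse grid with one short, finely divided stretch. This construction is borrowed from difference bases and nested sensor arrays (Leech 1956; Pal and Vaidyanathan 2010).

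For five categories, the best exponent can be found exactly in a simple case. Take $G=\Phi$, $h(y)=y$ and $|\tau|\le T$. Four thresholds have at most six positive differences, so the largest gap $\Delta$ over this range of $\tau$ is at least $T/13$. The ruler $(0,1,4,6)\cdot2T/13$ attains this value, while the best equally spaced scale gives $T/7$. By Theorem 2, equal spacing multiplies the logarithm of the worst-case sample size by $(13/7)^2\approx3.4$ as $\theta\to0$.

## 5. Discussion

When model (1) holds, the Wald test of $\gamma=0$ is asymptotically correct. For a discrete outcome, it tests whether conditional probit curves are parallel. If $\Delta$ is large relative to $\theta$, reading a rejection as evidence of different copulas rests almost entirely on the Gaussian assumption. Theorem 1(b) shows that a goodness-of-fit check cannot repair this at ordinary sample sizes, because the data look the same under a nearly Gaussian common copula.

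This gives a further reason to keep continuous measurements when heterogeneity is of interest. If categories are unavoidable, their spacing matters as well as their number. Discretizing the covariates is more costly still. If they have finitely many levels and the margins are fixed with $\Delta>0$, continuity shows that no curves cross for small $\theta$. By Lemma 1, no sample size is then sufficient.

Our results concern balanced two-arm trials with a fixed number of covariates and no censoring. Theorem 3 excludes ties for the closest pair of cutpoints, which Theorem 2 allows. Its constant is attained by a test tuned to the alternative, whereas the scan test is shown only to attain (5). The thresholds of the scan test come from a general inequality and would need sharper calibration for routine use.

## A. Proofs

### A.1 Preliminaries

The coefficient of $\varepsilon$ in $V_1-V_0$ is $1/s_1-1/s_0$. Also, $s_1V_1=s_0V_0+\delta^\top Z$, and $V_0,V_1$ have correlation $\varrho=1-\theta^2/2$. Hence

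$$|1/s_1-1/s_0|\le\theta,\qquad
\sigma^2:=\delta^\top\Psi\delta=s_1^2\operatorname{Var}(V_1\mid V_0)=s_1^2\theta^2(1-\theta^2/4).\tag{8}$$

In particular, $s_1\le2s_0$ when $\theta\le1/(2s_0)$. The variables $V_1-V_0$ and $(V_0+V_1)/2$ are independent, with variances $\theta^2$ and $1-\theta^2/4$.

### A.2 Proof of Lemma 1

If $Q\in\mathcal H$, the half-lines $\{v:g_0^Q(v)\le y_k\}$ and $\{v:g_1^Q(v)\le y_l\}$ are nested. Their conditional probabilities given $X$ are therefore ordered.

Conversely, suppose the sign condition holds. The $2K-2$ functions $Q_w(Y\le y_k\mid X)$ are then pairwise ordered almost surely. List them as $f_1\le\dots\le f_{2K-2}$, keeping the natural order within each arm. Define $V\in\{1,\dots,2K-1\}$ by $\Pr(V\le i\mid X)=f_i$. If $Q_w(Y\le y_k\mid X)$ has position $i(w,k)$, define $g_w^Q$ by $g_w^Q(v)\le y_k\iff v\le i(w,k)$. Then $(X,g_w^Q(V))\sim Q_w$.

In model (1), the difference in the lemma has the sign of $s_1c_{1l}-s_0c_{0k}-\delta^\top Z$. This sign is almost surely constant if and only if $\delta=0$, that is, $\gamma=0$. ∎

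### A.3 Proof of Theorem 1

**(a)** Put $D=V_1-V_0$ and clip it:

$$V_1'=V_0+\max\{-\Delta,\min(D,\Delta)\}.$$

Let $Q_0=P_0$, and let $Q_1$ be the law of $(X,g_1(V_1'))$. If $c_{1l}\ge c_{0k}+\Delta$, then $V_0\le c_{0k}$ implies $V_1'\le c_{1l}$. Otherwise $c_{1l}\le c_{0k}-\Delta$, and $V_1'\le c_{1l}$ implies $V_0\le c_{0k}$. By Lemma 1, $Q\in\mathcal H$.

Given $Z$, we have $s_1V_1'=a_1^\top Z+\varepsilon+u(\varepsilon)$, where $u=-s_1\operatorname{sign}(D)(|D|-\Delta)_+$. The map $\varepsilon\mapsto\varepsilon+u(\varepsilon)$ is an increasing, piecewise linear bijection. Its slope is $\rho=s_1/s_0$ where $|D|>\Delta$ and one elsewhere.

By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of the law of $(X,V_1')$ from that of $(X,V_1)$ is

$$\mathbb E\{\varepsilon u+\tfrac12u^2-\log(1+u')\}
=\tfrac12s_1^2\,\mathbb E(|D|-\Delta)_+^2+2(\rho-1-\log\rho)\,\Phi(-r).$$

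For the first term, $r\Phi(-r)\le\phi(r)$ gives

$$\mathbb E(|D|-\Delta)_+^2=2\theta^2\{(1+r^2)\Phi(-r)-r\phi(r)\}\le2\theta^2\Phi(-r).$$

For the second, (8) gives $|\rho-1|\le s_1\theta$, so

$$\rho-1-\log\rho\le\frac{(\rho-1)^2}{2\min(1,\rho)}\le\frac{\bar s^{\,2}\theta^2}{2}.$$

By data processing, $\mathrm{KL}(Q_1\,\|\,P_1)\le2\bar s^{\,2}\theta^2\Phi(-r)$. Pinsker's inequality gives the stated distance. The power of a valid test is at most $\alpha+\|P^N-Q^N\|$, which yields (3).

**(b)** Call the level sets of $g_w$ the *$w$-cells*, and their nonempty intersections the *joint cells*. If the $0$-cell of $V_0$ and the $1$-cell of $V_1$ are disjoint, then for some $(k,l)$,

$$V_0\le c_{0k}\le c_{1l}<V_1\qquad\text{or}\qquad V_1\le c_{1l}\le c_{0k}<V_0.\tag{9}$$

This forces $|D|>|c_{1l}-c_{0k}|$. The cells are therefore disjoint with probability at most $q=2\Phi(-r)$.

Set $\tilde V=V_0$ if the two cells are disjoint or their intersection contains $V_0$. Otherwise let $\tilde V$ be a fixed point of the intersection. Then $g_0(\tilde V)=g_0(V_0)$ always, and $g_1(\tilde V)=g_1(V_1)$ unless (9) occurs.

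Let $q'$ be the largest probability that a given number separates $V_0$ and $V_1$. For $\theta\le1$, independence of $D$ and $(V_0+V_1)/2$ gives

$$q'\le\frac{\mathbb E|D|}{\sqrt{2\pi(1-\theta^2/4)}}\le\frac\theta2.$$

We have $\Pr(\tilde V\ne V_0)\le(K-1)q'$. The distribution function of $\tilde V$ equals $\Phi$ at each $c_{0k}$, and differs from $\Phi$ by at most $\min(q,q')$ at each $c_{1l}$. So the law of its joint cell is within distance $(K-1)\min(q,q')$ of the corresponding law for a standard normal variable.

We now restore the margins in two steps, leaving $X$ unchanged. By maximal coupling, change $\tilde V$ with probability at most $(K-1)\min(q,q')$ to a variable $V'$ whose joint cells have exactly their standard normal probabilities. The law of $V'$ is within distance $\Pr(V'\ne V_0)\le2(K-1)q'$ of $\mathcal N(0,1)$. Maximal coupling within each joint cell then gives $V\sim\mathcal N(0,1)$, in the same joint cell as $V'$, with $\Pr(V\ne V')\le2(K-1)q'$.

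Let $Q_w$ be the law of $(X,g_w(V))$. Then $Q\in\mathcal H$ has the same covariate distribution and outcome margins as $P$. Moreover $\|P_w-Q_w\|\le Kq$, and so $\|P^N-Q^N\|\le2NKq$. The copulas of $(X,V)$ and $(X,V_0)$ differ by at most $\Pr(V\ne V_0)\le4(K-1)q'$. This is at most $2K\theta$ for $\theta\le1$, and the claim is trivial for $\theta>1$. ∎

### A.4 Proof of Theorem 2

The lower bound follows from (3), $\bar s\le2s_0$ and $\Phi(-r)\le e^{-r^2/2}$.

**Validity.** We use the following theorem of Li, Long and Srinivasan (2001). There is a universal $C_0$ with this property. For a suitably measurable class of sets of VC dimension $d$ and $\nu,\epsilon,\eta\in(0,1/2]$, if

$$N\ge C_0\,\frac{d\log(1/\nu)+\log(1/\eta)}{\epsilon^2\nu},$$

then the empirical law $\hat F$ of $N$ independent draws from any law $F$ satisfies, with probability at least $1-\eta$,

$$|\hat F(E)-F(E)|\le\epsilon\{\hat F(E)+F(E)+\nu\}\quad\text{for all sets }E\text{ in the class}.$$

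Boxes in $\mathbb R^J$ form such a class, with $d=2J$. Put $\eta=\min(\alpha,1-\beta)$. For each arm and each $\nu$ used by the test, apply the theorem with $(2\nu,\,b(\nu)/3,\,\eta\nu)$ in place of $(\nu,\epsilon,\eta)$. Its condition holds if $C_1=C_1(J,\eta)$ is large enough.

The failure probabilities sum to at most $\eta$, and $\log\{(1+\epsilon)/(1-\epsilon)\}\le3\epsilon$ for $\epsilon\le1/3$. Thus, with probability at least $1-\eta$, every statistic in (4) is within $2b(\nu)$ of its population version. Under $\mathcal H$, Lemma 1 shows that all population versions for a given $(k,l)$ have the same weak sign. The test does not reject on this event, so it is valid.

**A condition for significance.** Suppose the two population probabilities in one of the ratios (4) are at most $\bar u\le1$ and differ by at least $d_0>0$. Choose a power of two $\nu\in[\bar u/4,\bar u/2)$. The population log-ratio has absolute value at least $d_0/(5\nu)$. This exceeds $4b(\nu)$ if

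$$N>400\,C_1^2\,\bar u\log(4/\bar u)/d_0^2.\tag{10}$$

In that case $b(\nu)\le1$, and on the event above the statistic is significant with the correct sign.

**Two boxes with opposite signs.** From here on, constants depend only on $\Sigma_X,a_0,M,\alpha,\beta$. Let $(c,c')=(c_{0k},c_{1l})$ be a closest pair in $[-M,M]$. Put

$$u_0=s_0c-a_0^\top z,\qquad u_1=s_1c'-a_1^\top z,\qquad e=\delta/\sigma,\qquad \chi=(s_1c'-s_0c)/\sigma.$$

Then $u_1-u_0=\sigma(\chi-e^\top z)$. Since $e^\top\Psi e=1$, we have $\sum_j|e_j|\le C_2$. By (8), $\theta/2\le\sigma\le1$. Using (8) again with $r\theta\le2M$,

$$|\chi|\le\frac{r}{\sqrt{1-\theta^2/4}}+\frac{|s_1-s_0|\,M}{\sigma}\le r+C.$$

Let $\chi_\pm=\chi\mp(C_2+1)$ and $z_\pm=\chi_\pm\Psi e$. Let $A_\pm$ be the cube of half-width one centered at $z_\pm$. It corresponds to a box for $X$, because each $h_j$ is increasing. On $A_\pm$,

$$\sigma\le\pm(u_1-u_0)\le(2C_2+1)\sigma.$$

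Write $m_\pm=a_0^\top z_\pm$. The formula for $\Psi^{-1}$ gives

$$z_\pm^\top\Sigma_X^{-1}z_\pm+m_\pm^2=\chi_\pm^2.$$

On $A_\pm$, both $u_0$ and $u_1$ equal $-m_\pm+O(1)$, and the density of $Z$ is $\exp\{-z_\pm^\top\Sigma_X^{-1}z_\pm/2+O(1+r)\}$. By the mean value theorem,

$$\pm\,\mathbb E\big[1_{A_\pm}\{\Phi(u_1)-\Phi(u_0)\}\big]\ge d_0:=\theta\exp\{-\chi_\pm^2/2-C(1+r)\}.$$

If $m_\pm\ge0$, use the first ratio in (4), for which $\Phi(u_w)\le\exp\{-m_\pm^2/2+C(1+r)\}$ on $A_\pm$. If $m_\pm<0$, use the second, for which the same bound holds for $1-\Phi(u_w)$. In either case we may take

$$\bar u=\min\big[1,\ \exp\{-\chi_\pm^2/2+C(1+r)\}\big].$$

Since $|\chi_\pm|\le r+C$, the right-hand side of (10) is at most $\theta^{-2}\exp\{r^2/2+C(1+r)\}$, after enlarging $C$. Beyond this sample size, with probability at least $\beta$, one statistic for $(k,l)$ is significantly positive and another is significantly negative. ∎

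### A.5 Proof of Theorem 3

Changing the signs of $Z$ and $\varepsilon$ and reversing the categories leaves (6) and the problem unchanged. We may therefore assume $c<c'$. Along the ray, $\kappa$ is constant and $\sigma\sim s_0\theta$. The function $\ell$ is the derivative of $\operatorname{logit}\circ\,\Phi$. It is even, bounded away from zero, and asymptotic to $|u|$ as $|u|\to\infty$.

For this proof, define

$$U=s_0c-a_0^\top Z,\qquad D=s_0c-s_1c'+\delta^\top Z,\qquad p_0=\Phi(U),\qquad p_1=\Phi(U-D),$$

and $\bar p=(p_0+p_1)/2$. Here $p_0$ and $p_1$ are the conditional probabilities at the closest pair of cutpoints. They violate the marginal ordering exactly when $D>0$. Put

$$A=\{0<D\le\theta^{3/2},\ |U|\le\theta^{-5/4}\},\qquad
\mathcal I=\frac12\,\mathbb E\Big[1_A\,\frac{(p_0-p_1)^2}{\bar p(1-\bar p)}\Big].$$

We evaluate $\mathcal I$ and then show that $N^*\mathcal I\to(z_{1-\alpha}+z_\beta)^2$.

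**Step 1: Evaluation of $\mathcal I$.** On $A$ we have $(1+|U|)D=O(\theta^{1/4})$. Uniformly on $A$, it follows that

$$p_0-p_1\sim D\phi(U),\qquad \frac{p_0-p_1}{p_0(1-p_0)}\to0,\qquad \bar p(1-\bar p)\sim p_0(1-p_0).\tag{11}$$

Hence $\mathcal I\sim\frac12\mathbb E[1_A\,\phi(U)\,\ell(U)D^2]$.

The conditional density of $V_0$ at $c$ given $Z$ is $s_0\phi(U)$. For any nonnegative function $F$, therefore,

$$\mathbb E[\phi(U)F(Z)]=s_0^{-1}\phi(c)\,\mathbb E[F(Z)\mid V_0=c].\tag{12}$$

Given $V_0=c$, we have $D=s_1(V_1-c')\sim\mathcal N(-\sigma\xi,\sigma^2)$, where $\xi=(c'-\varrho c)/\sqrt{1-\varrho^2}\sim r$. Under the same conditioning, $U$ has mean $c/s_0$, variance $R^2$ and covariance $-\kappa\sigma$ with $D$. We can thus write

$$D=\sigma v/\xi,\qquad U=c/s_0-\kappa(\xi+v/\xi)+\sqrt{R^2-\kappa^2}\,\zeta,$$

where $\zeta$ is standard normal and independent of $v$, and $v$ has density $\xi^{-1}\phi(\xi)\exp\{-v-v^2/(2\xi^2)\}$. Consequently,

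$$\mathcal I\sim\frac{\phi(c)\phi(\xi)\sigma^2}{2s_0\xi^3}\iint_{v>0}1_A\,v^2\,\ell(U)\,e^{-v-v^2/(2\xi^2)}\phi(\zeta)\,dv\,d\zeta.$$

For fixed $v>0$ and $\zeta$, we have $D=O(\theta^2)$ and $U=O(1/\theta)$, so $1_A\to1$. Also, $\ell(U)/\bar\ell\le C(1+v+|\zeta|)$. By dominated convergence, the double integral is asymptotic to $2\bar\ell$.

Writing the quadratic form of $(V_0,V_1)$ at $(c,c')$ in two ways gives $c^2+\xi^2=r^2+\bar c^2/(1-\theta^2/4)$. Thus $\phi(c)\phi(\xi)\sim\phi(\bar c)\phi(r)$, and

$$\mathcal I\sim s_0\,\theta^2\,\phi(\bar c)\,\phi(r)\,r^{-3}\,\bar\ell.\tag{13}$$

**Step 2: Violations outside $A$.** For $D>0$, we have $p_0-p_1\le D\phi(U)e^{|U|D}$. In the coordinates above, $|U|D\le C\sigma(v+v^2/\xi^2+\zeta^2)$. For small $\theta$, (12) therefore gives

$$\mathbb E[1_{A^c}(p_0-p_1)_+]\le C\phi(r)\iint_{v>0}1_{A^c}\,v\,e^{-v/2-\zeta^2/4}\,dv\,d\zeta.$$

On the domain of integration, either $v\ge\theta^{-1/2}/C$ or $|\zeta|\ge\theta^{-5/4}/2$. The integral vanishes faster than every power of $\theta$, so

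$$\mathbb E[1_{A^c}(p_0-p_1)_+]=o(\mathcal I).\tag{14}$$

**Step 3: Lower bound.** Let $P_1'$ be obtained from $P_1$ by replacing $g_1(V_1)$ with $g_1(\tilde V)$ outside $A$, where $\tilde V$ is from Appendix A.3. Let $\Delta_2>\Delta$ be the second smallest gap, with $\Delta_2=\infty$ if $K=2$. Given $Z$, event (9) for the closest pair has probability $(p_0-p_1)_+$. By (13) and (14),

$$\|P_1-P_1'\|\le\mathbb E[1_{A^c}(p_0-p_1)_+]+2\Phi(-\Delta_2/\theta)=o(\mathcal I).$$

Let $I$ denote $1\{Y\le y_k\}$ in arm 0 and $1\{Y\le y_l\}$ in arm 1. Define

$$f=1_A\,\frac{(p_0-p_1)(I-\bar p)}{2\bar p(1-\bar p)},\qquad dQ_0=\frac{dP_0}{1+f},\qquad dQ_1=\frac{dP_1'}{1-f}.$$

By (11), $\epsilon_\theta:=\sup|f|\to0$. Both $Q_w$ are probability laws with the original covariate distribution, and $Q_w(I=1\mid Z)=\bar p$ on $A$. Under either one, $f$ has mean zero and variance $\mathcal I/2$.

To see that $Q\in\mathcal H$, we check that its conditional cumulative probabilities are weakly ordered like the cutpoints.

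- Outside $A$, both outcomes are monotone functions of $\tilde V$, so the ordering holds.
- On $A$, the two probabilities for the closest pair are equal.
- On $A$, any other pair $(k',l')$ has probit difference $s_0(c_{1l'}-c_{0k'}-\Delta)+o(1)$ under $P$. This is bounded away from zero and has the sign of $c_{1l'}-c_{0k'}$. The same holds for the log-odds difference, because $\ell$ is bounded below. Passing to $Q$ changes each log-odds by only $O(\epsilon_\theta)$.

Lemma 1 gives $Q\in\mathcal H$ for small $\theta$.

Now let $N\mathcal I\to\mu^2>0$. By the Lindeberg theorem and a Taylor expansion, the log-likelihood ratio of $(P_0,P_1')^N$ to $Q^N$ converges under $Q^N$ to $\mathcal N(-\mu^2/2,\mu^2)$. The Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart 1998, Chapter 6) bound the limiting power of valid tests by $\Phi(\mu-z_{1-\alpha})$. The same bound holds at $P$, since $N\|P_1-P_1'\|\to0$. The best power is nondecreasing in $N$, so

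$$\liminf N^*\mathcal I\ge(z_{1-\alpha}+z_\beta)^2.$$

**Step 4: Upper bound.** Again let $N\mathcal I\to\mu^2>0$. Regard $f$ as a fixed function of $(X,I)$, set to zero where the $h_j$ are undefined. Let $S$ be its sum over arm 0 minus its sum over arm 1, and let $S_2$ be the sum of $f^2$ over both arms. Let $\bar I_w$ be the mean of $I$ in arm $w$. For fixed $\eta>0$, reject when all three of the following hold:

$$\bar I_1-\bar I_0>N^{-1/4},\qquad S_2\le(1+\eta)\mu^2,\qquad S>(z_{1-\alpha}+\eta)(1+\eta)\mu.$$

Take any sequence of pairs in $\mathcal H$, and let $q_w$ be the conditional mean of $I$ given $X$ in arm $w$. By Lemma 1, after passing to a subsequence, one of three cases holds throughout.

1. If $q_0\ge q_1$ almost surely, the probability of the first condition tends to zero by Chebyshev's inequality.
2. If $\mathbb ES_2>(1+\eta)^2\mu^2$, the probability of the second condition tends to zero, because $\operatorname{Var}S_2\le\epsilon_\theta^2\,\mathbb ES_2$.
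3. Otherwise $q_0\le q_1$ almost surely, so $\mathbb ES\le0$, and $\operatorname{Var}S\le(1+\eta)^2\mu^2$. The summands are bounded by $\epsilon_\theta$. Every subsequential limit of $S-\mathbb ES$ is thus centered normal, possibly degenerate. The third condition has limiting probability at most $\Phi(-z_{1-\alpha}-\eta)<\alpha$.

The test is therefore valid for all sufficiently small $\theta$.

Under $P$, the first condition holds with probability tending to one, because $c<c'$. Also, $\mathbb ES=\mathbb ES_2=N\mathcal I$ and $\operatorname{Var}S=N\mathcal I-N\mathcal I^2/2$. Hence $S_2\to\mu^2$ in probability and $S\to\mathcal N(\mu^2,\mu^2)$ in distribution. The power tends to $\Phi\{\mu-(z_{1-\alpha}+\eta)(1+\eta)\}$, which exceeds $\beta$ if $\mu>z_{1-\alpha}+z_\beta$ and $\eta$ is small.

Thus $\limsup N^*\mathcal I\le(z_{1-\alpha}+z_\beta)^2$. Together with Step 3 and (13), this proves (6). ∎

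### A.6 Proof of Theorem 4

Under (7), all values $h(t_k)-\tau w$ lie in a fixed compact interval, on which $\Phi^{-1}\circ G$ is bi-Lipschitz. The cutpoints are therefore uniformly bounded, and $\Delta$ is within constant factors of

$$\tilde\Delta=\min_{k,l}|h(t_l)-h(t_k)-\tau|.$$

By (8) and continuity, every $\theta\in(0,1/(2s_0)]$ is attained by some $\gamma$. Theorem 2 applies uniformly, with the same test for all parameters. It remains to show that $\sup_{h,\tau}\tilde\Delta$ has order $K^{-2}$ for the best scale and order $K^{-1}$ for equal spacing.

**Every scale.** Take $h(y)=y$. There are at most $(K-1)(K-2)/2$ positive differences $t_l-t_k$. The points of $[0,1]$ within $K^{-2}$ of zero or of one of these differences have total length at most $\{1+(K-1)(K-2)\}/K^2<1$. Some $\tau\in[0,1]$ therefore has $\tilde\Delta\ge K^{-2}$.

**A scale attaining this order.** Put $m=\lfloor(K-3)/2\rfloor$. If $m<2B$, then $K$ is bounded and any scale suffices. Otherwise put $\iota=2BL^2/m\le L^2$. Take $m+1$ equally spaced *coarse* thresholds spanning $[-B,B]$ and $m+1$ equally spaced *fine* thresholds spanning $[0,\iota]$. Add further thresholds arbitrarily to reach $K-1$.

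For any $(h,\tau)$ satisfying (7), the map $y\mapsto h^{-1}(h(y)+\tau)$ has slope at least $L^{-2}$ and moves points by at most $L^2$. It sends $[0,\iota]$ to a subinterval of $[-B,B]$ of length at least $2B/m$, which contains a coarse threshold $t_l$. So $h(t_l)-\tau=h(y)$ for some $y\in[0,\iota]$. The fine threshold $t_k$ nearest to $y$ gives

$$\tilde\Delta\le|h(y)-h(t_k)|\le\frac{L\iota}{2m}=\frac{BL^3}{m^2}=O(K^{-2}).$$

**Equal spacing.** Taking $h(y)=y$ and $\tau=\min(1,B/K)$ gives $\tilde\Delta\ge1/K$. Conversely, for any $(h,\tau)$, take the threshold $t_k$ nearest to zero, so that $|t_k|\le B/2$. The point $h^{-1}(h(t_k)+\tau)$ lies in $[-B,B]$, and hence within $2B/K$ of some threshold. Thus $\tilde\Delta\le2BL/K$. ∎
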